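\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\allowdisplaybreaks

\title{Global Stability of Aggregate Power Control for Noisy Heterogeneous TCL Populations Operated by On/Off MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study heterogeneous populations of thermostatically controlled loads (TCLs) in which every load runs an on/off model predictive controller (MPC) and all loads receive the same set-point. The loads have first-order dynamics, Gaussian noise and constant ambient temperatures. The MPC has a quadratic cost without switching penalty, and comfort limits act as an override. We show that this MPC is a threshold law for every horizon. We then assume that the cooling delivered in one sampling period is at most the full width at half maximum of the noise accumulated in that period. At any positive noise level this holds for sufficiently fast sampling. Under this condition and with a common clock, the nonlinear mean-field model is globally exponentially minimum phase with respect to the true aggregate power. Under the same condition, an integral controller that measures only the total power and satisfies an explicit gain bound stabilizes the finite population globally, even with asynchronous clocks and bounded delays. For a constant feasible reference and $N$ loads of comparable rating, the error is an exponential transient plus $O(N^{-1/2})$, uniformly in time. The condition is sharp for our contraction estimate. When the noise is very weak, the same controller can sustain a synchronized oscillation of the mean-field model.
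\end{abstract}

\section{Introduction}\label{sec:intro}

A large population of thermostatically controlled loads (TCLs) can provide load following and regulation if a coordinator broadcasts a common temperature set-point \cite{Callaway}. The usual aggregate model is a pair of coupled Fokker--Planck equations for the ON and OFF densities \cite{MC}. Making the power follow a reference is only part of the control problem. The temperature distributions form infinite-dimensional internal dynamics, and one needs to know that they settle, rather than drift or synchronize, while the power is regulated.

Zheng, Laparra, Zhu and Li \cite{ZLZL} posed this problem for heterogeneous loads that are each operated by on/off model predictive control (MPC). They apply input-output linearization to the Fokker--Planck pair. In their analysis the switching flow produced by the MPCs is an external disturbance, the output is a temperature-weighted substitute for the power, and the feedback requires the ON density. Their stability statement for the internal dynamics is a bound in $L^1$. Subsequent work treats deadband thermostats \cite{ZZL,ZZZ}. In particular, \cite{ZZZ} reduces the measurement requirements and proves finite-time input-to-state stability of the tracking error for a modified output, together with mass conservation and nonnegativity of the densities.

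Set-point feedback has also been designed on linearized or discretized models \cite{Callaway,Kundu,GMK}. For randomized loads, Bu\v{s}i\'c and Meyn \cite{BM} prove that the linearized mean-field model is positive real when the nominal chain is reversible. They ask for more general conditions for the minimum phase property and for passivity of the nonlinear model. Low-gain theory justifies integral control of stable nonlinear plants through a separation of time scales \cite{SP}. On the other hand, integral action can destroy the ergodicity of an ensemble of agents \cite{FMSSW}.

This paper analyzes the architecture of \cite{ZLZL} with the MPC decisions inside the loop and with the true power as output. We consider first-order loads with Gaussian noise and constant ambient temperatures. The MPC has no switching penalty, and its comfort limits are imposed as an override. Let $\Delta_i$ be the temperature drop caused by one ON decision of load $i$, and let $\sigma_i$ be the standard deviation of its noise over one sampling period. Our main assumption is
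\begin{equation}\label{H}
\Delta_i\le 2\sqrt{2\ln 2}\;\sigma_i\qquad\text{for every load } i. \tag{H}
\end{equation}
It concerns each load separately and does not limit the differences between loads. The contributions are as follows.
\begin{itemize}
\item The MPC is a threshold law for every horizon (Theorem~\ref{th:mpc}). This determines the switching flow and closes the aggregate model.
\item Under \eqref{H} and with a common clock, every reference strictly between zero and full power is tracked exactly in the mean by a unique set-point sequence. The internal dynamics contract globally at the slowest thermal rate (Theorems~\ref{th:track} and~\ref{th:mp}). Condition \eqref{H} is sharp for this estimate.
\item Under \eqref{H} and an explicit gain bound, integral control from the measured total power stabilizes the finite population globally, with asynchronous clocks and bounded delays (Theorem~\ref{th:main}). For references in the steady-state range, the bound on the error is uniform in time, and its dependence on the population size is of optimal order.
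\item Under \eqref{H}, for identical loads with a common clock, no fully informed central scheduler delivers the same mean power with less convex discomfort (Theorem~\ref{th:opt}).
\item Some noise condition is necessary. With very weak noise, the mean-field closed loop can oscillate between almost zero and almost full power (Theorem~\ref{th:sync}).
\end{itemize}

The main obstacle is that a threshold law reverses the order of temperatures: a load just above the threshold is cooled and ends up below a load just under it. The key observation is that \eqref{H} is exactly the condition under which one period of noise restores this order in distribution. As a consequence, consumption that is postponed is paid back later without overshoot, and the total payback is strictly smaller than the amount postponed. This provides a loop gain below one.

We use several classical ideas. These are submodular comparative statics \cite{Topkis} in cumulative variables \cite{Hajek}, the link between order preservation, conservation and $L^1$ contraction \cite{CT}, stochastic orders for Markov chains \cite{MS}, and the exponential ordering for delay equations \cite{ST}. Our notion of minimum phase is an incremental version of output-input stability \cite{LMS}. Exact tracking by thresholds is related to the priority stacks of \cite{Hao}. For a constant reference, Theorem~\ref{th:mp} is a global attractor property of the kind that is assumed in the theory of index policies \cite{WW}.

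Section~\ref{sec:model} presents the model and Section~\ref{sec:design} the control laws. Well-posedness and stability are treated in Sections~\ref{sec:wp} and~\ref{sec:stab}. Section~\ref{sec:perf} discusses optimality and the noise condition, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendix.

\medskip\noindent\textbf{Notations.} All laws on $\R$ have a finite first moment. The tail of $\mu$ is $T_\mu(x)=\mu((x,\infty))$. We write $\mu\preceq\mu'$ if $T_\mu\le T_{\mu'}$. The Wasserstein distance is $W(\mu,\mu')=\int|T_\mu-T_{\mu'}|\dd x$, which is also the supremum of $\int\varphi\dd(\mu-\mu')$ over $1$-Lipschitz $\varphi$. The point mass at $z$ is $\delta_z$, and $\|V\|_2=(\E V^2)^{1/2}$. We use the convention $0^0=1$, and we omit the index $i$ when a single load is considered.

\section{Modeling Aggregates of MPC-Operated TCLs}\label{sec:model}

\subsection{Dynamics and control of individual TCLs}

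Consider $N$ cooling loads with temperatures
\begin{equation}\label{sde}
\mathrm dx_i=\frac{x_{ie}-x_i-u_iR_iP_i}{R_iC_i}\dd t+\sqrt{2\beta_i}\dd B_i,\qquad u_i\in\{0,1\}.
\end{equation}
Here $R_i$, $C_i$ and $P_i$ are the thermal resistance, capacitance and power, $x_{ie}$ is the ambient temperature, $\beta_i>0$, and the $B_i$ are independent Brownian motions. Load $i$ holds its input constant over sampling periods of length $T_i$. Put
\[
A_i=\mathrm e^{-T_i/(R_iC_i)},\qquad \Delta_i=R_iP_i\frac{1-A_i}{A_i},\qquad \sigma_i^2=\beta_iR_iC_i(1-A_i^2),\qquad c_i=(1-A_i)x_{ie},
\]
and $\bar A=\max_iA_i<1$. The temperature $X_m$ at the $m$th sampling instant satisfies, exactly,
\begin{equation}\label{chain}
X_m=Z_m+\sigma\xi_m,\qquad Z_{m+1}=A(X_m-\Delta u_m)+c,
\end{equation}
with independent standard normal $\xi_m$. We take the noise-free prediction $Z_m$ as the state. Its initial value is independent of the noises. The density of $\sigma\xi_m$ is denoted by $G$.

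Given its temperature $x$ and the set-point $r$, a load solves
\begin{equation}\label{mpc}
\min_{u\in\{0,1\}^M}\ \sum_{k=1}^M\big(Q_{\rm mpc}(x_k-r)^2+R_{\rm mpc}u_k\big),\qquad x_0=x,\quad x_k=A(x_{k-1}-\Delta u_k)+c,
\end{equation}
and applies $u_1$. The horizon $M\ge1$ and the weights $Q_{\rm mpc}>0$ and $R_{\rm mpc}\ge0$ may depend on $i$. The decision is overridden by ON if $x>r+\overline{\Delta x}$ and by OFF if $x<r-\underline{\Delta x}$, where $\overline{\Delta x},\underline{\Delta x}>0$ are the comfort limits. In \cite{ZLZL} these limits are hard constraints along the horizon. Such constraints can be infeasible under Gaussian noise, which is why we use an override.

\begin{theorem}\label{th:mpc}
There is a function $\kappa:\R\to\R$ such that the applied input is $1$ for $x>\kappa(r)$ and $0$ for $x<\kappa(r)$, whichever minimizer of \eqref{mpc} is selected. Moreover,
\begin{equation}\label{slope}
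A^{M}(r'-r)\le\kappa(r')-\kappa(r)\le A^{-M}(r'-r)\qquad\text{for } r\le r'.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:mpc}. \end{proof}

Since $X_m$ has a conditional density given the past, ties have probability zero. We therefore take $u_m=\one_{\{X_m>\kappa(r)\}}$.

\subsection{Aggregate model}

Let $p_i>0$ be the share of load $i$ in the installed electric power, so that $\sum_ip_i=1$. The output is the normalized power $y_N=\sum_ip_iu_i$.

For a deterministic set-point, the ON and OFF densities $w$ and $v$ of each load satisfy the Fokker--Planck pair of \cite{ZLZL} on the real line:
\[
\partial_tw=\partial_x(\beta\partial_xw-\alpha_1w)+\delta,\qquad \partial_tv=\partial_x(\beta\partial_xv-\alpha_0v)-\delta .
\]
Here $\alpha_1$ and $\alpha_0$ are the drifts in \eqref{sde} for $u=1$ and $u=0$. By Theorem~\ref{th:mpc}, the flow $\delta$ consists of the impulses $v\one_{\{x>\kappa(r)\}}-w\one_{\{x\le\kappa(r)\}}$ at the sampling instants. It is convenient to work with the solution operator over one period. If $Z$ has law $\mu$ and $X=Z+\sigma\xi$, set
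\[
q(\mu,\kappa)=\Prob(X>\kappa),\qquad \Psi(\mu,\kappa)=\text{law of }A\big(X-\Delta\one_{\{X>\kappa\}}\big)+c .
\]
When all loads share a clock and receive $r(k)$ without delay, we obtain the \emph{mean-field model}
\begin{equation}\label{mf}
\mu_i(k+1)=\Psi_i\big(\mu_i(k),\kappa_i(r(k))\big),\qquad y(k)=Y(\mu(k),r(k)):=\sum_ip_i\,q_i\big(\mu_i(k),\kappa_i(r(k))\big).
\end{equation}
Here $y(k)=\E y_N(k)$. An index $i$ may equally stand for a whole class of loads.

\section{Control Design}\label{sec:design}

Let $y_d(k)$ be a deterministic reference. The first control law is exact inversion of \eqref{mf}:
\begin{equation}\label{inv}
\text{choose } r(k)\text{ such that }\quad Y(\mu(k),r(k))=y_d(k).
\end{equation}
This is input-output linearization for the true power. Its internal dynamics are those of $\mu(k)$.

The second law uses no model and no temperature measurement. Let $I$ be a compact interval of admissible set-points, and let $\mathrm{sat}$ be the projection onto $I$. The coordinator runs
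\begin{equation}\label{int}
s(k+1)=s(k)+g\big(y_N(k)-y_d(k)\big)-g_a\big(s(k)-r(k)\big),\qquad r(k)=\mathrm{sat}\,s(k),
\end{equation}
with $s(k)=r_0\in I$ for $k\le0$. The last term in the update is a standard anti-windup correction.

For \eqref{int} we allow asynchronous operation. Time is counted in periods of the coordinator. Load $i$ samples at the times $t_{i,m}=t_{i,0}+mn_i$, $m\ge0$, where $n_i\ge1$ and $-n_i<t_{i,0}\le0$ are integers. At time $t_{i,m}$ it uses the set-point $r(t_{i,m}-d_i)$, where $d_i\ge0$ is an integer delay. Let $d$ be an integer with $n_i-1+d_i\le d$ for all $i$. Thus every input in force at time $k$ was computed from one of $r(k),\dots,r(k-d)$. We require
\begin{equation}\label{gain}
g,g_a>0,\qquad g\Lambda+g_a\le\frac{d^d}{(d+1)^{d+1}},\qquad\text{where }\ \Lambda=\sum_i\frac{p_iA_i^{-M_i}}{\sigma_i\sqrt{2\pi}} .
\end{equation}

\begin{remark}
Only an upper bound on $\Lambda$ is needed for tuning. The right-hand side of \eqref{gain} is the classical non-oscillation limit of the scalar equation $e(k+1)=e(k)-he(k-d)$ \cite{GL}. The admissible gain does not tend to zero as the thermal time constants grow with $\beta_i$, $T_i$ and $M_i$ fixed. The controller therefore need not be slow relative to the loads.
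\end{remark}

\section{Order Structure and Well-posedness}\label{sec:wp}

The following lemma is the basis of the analysis.

\begin{lemma}\label{lem:key}
Consider a load satisfying \eqref{H}. For all laws $\mu,\mu'$ and thresholds $\kappa,\kappa'$:
\begin{enumerate}
\item[(a)] if $\mu\preceq\mu'$ and $\kappa\le\kappa'$, then $\Psi(\mu,\kappa)\preceq\Psi(\mu',\kappa')$;
\item[(b)] $W(\Psi(\mu,\kappa),\Psi(\mu',\kappa))\le A\big(W(\mu,\mu')-\Delta|q(\mu,\kappa)-q(\mu',\kappa)|\big)$;
\item[(c)] $W(\Psi(\mu,\kappa),\Psi(\mu,\kappa'))=A\Delta|q(\mu,\kappa)-q(\mu,\kappa')|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{fwhm}
G(x)+G(x+\Delta)\ge\max_{[x,x+\Delta]}G\qquad\text{for all }x .
\end{equation}
By scaling, let $\sigma=1$. If $0\notin[x,x+\Delta]$, the maximum is attained at an endpoint. Otherwise $x=t-\Delta/2$ with $|t|\le\Delta/2$, and
\[
\frac{G(x)+G(x+\Delta)}{G(0)}=2\mathrm e^{-\Delta^2/8}\,\mathrm e^{-t^2/2}\cosh(t\Delta/2).
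\]
The logarithm of this expression is concave in $t^2$, because $\tanh(\tau)/\tau$ decreases on $(0,\infty)$. So it suffices to check $t=0$ and $|t|=\Delta/2$. The value at $t=0$ is $2\mathrm e^{-\Delta^2/8}$, which is at least $1$ exactly when \eqref{H} holds. The value at $|t|=\Delta/2$ exceeds $1$. This proves \eqref{fwhm}.

Let $V=X-\Delta\one_{\{X>\kappa\}}$. The tail of $X$ is $T=G*T_\mu$, and
\begin{equation}\label{tail}
\Prob(V>x)=T(x)\one_{\{x<\kappa\}}+T(x+\Delta)\one_{\{x\ge\kappa-\Delta\}}-T(\kappa)\one_{\{\kappa-\Delta\le x<\kappa\}}=\int\mathcal K(x,z)T_\mu(z)\dd z,
\end{equation}
where
\[
\mathcal K(x,z)=G(x-z)\one_{\{x<\kappa\}}+G(x+\Delta-z)\one_{\{x\ge\kappa-\Delta\}}-G(\kappa-z)\one_{\{\kappa-\Delta\le x<\kappa\}} .
\]
By \eqref{fwhm}, $\mathcal K\ge0$. This gives monotonicity in $\mu$. Moreover,
\[
\int\mathcal K(x,z)\dd x=1-\Delta G(\kappa-z),\qquad q(\mu,\kappa)=\int G(\kappa-z)T_\mu(z)\dd z .
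\]
Put $\tau=T_\mu-T_{\mu'}$. The distance between the two laws of $V$ is then at most
\[
\int\big(1-\Delta G(\kappa-z)\big)|\tau(z)|\dd z\le W(\mu,\mu')-\Delta\Big|\int G(\kappa-z)\tau(z)\dd z\Big| .
\]
The map $V\mapsto AV+c$ multiplies distances by $A$, which gives (b).

Finally, $V$ is pathwise nondecreasing in $\kappa$. This completes (a). It also gives (c), since the distance between ordered laws is the difference of their means.
\end{proof}

For any sequence of thresholds, \eqref{chain} gives
\begin{equation}\label{mom}
\E|Z_m|\le A^m\E|Z_0|+\frac{\sigma+\Delta+|c|}{1-A}.
\end{equation}

\begin{proposition}\label{prop:ss}
Assume \eqref{H}. For every constant set-point $r$, load $i$ has a unique stationary law $\mu_i^r$. The steady-state power $y^*(r)=\sum_ip_iq_i(\mu_i^r,\kappa_i(r))$ is a decreasing homeomorphism from $\R$ onto $(0,1)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:key}(b), $\Psi(\cdot,\kappa)$ is a contraction for the complete metric $W$. This gives $\mu^r$. For $r<r'$, put
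\[
a=q(\mu^{r'},\kappa(r))-q(\mu^r,\kappa(r)),\qquad b=q(\mu^{r'},\kappa(r'))-q(\mu^{r'},\kappa(r))<0,
\]
and $E=W(\mu^r,\mu^{r'})/\Delta$. Lemma~\ref{lem:key} gives $|a|\le E\le A(E-|a|+|b|)$, and hence $|a|\le A|b|$. The change $a+b$ of the ON probability is therefore negative. Its size is at most $2G(0)A^{-M}(r'-r)$. The limits at $\pm\infty$ follow from \eqref{slope}, \eqref{mom} and Markov's inequality.
\end{proof}

\begin{theorem}\label{th:track}
Assume \eqref{H} and consider \eqref{mf}. For all initial laws and every reference with values in $(0,1)$, the inversion \eqref{inv} has a unique solution $r(k)$, $k\ge0$. If $r_1\le r_2$,
\[
\mu_i^{r_1}\preceq\mu_i(0)\preceq\mu_i^{r_2}\ \text{ for all } i,\qquad\text{and}\qquad y^*(r_2)\le y_d(k)\le y^*(r_1)\ \text{ for all } k,
\]
then $r_1\le r(k)\le r_2$ for all $k$.
\end{theorem}

\begin{proof}
By \eqref{slope} and $G>0$, the function $Y(\mu,\cdot)$ is a decreasing homeomorphism from $\R$ onto $(0,1)$. This gives existence and uniqueness.

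Suppose that $\mu_i(k)\preceq\mu_i^{r_2}$ for all $i$. Then $Y(\mu(k),r_2)\le y^*(r_2)\le y_d(k)$, so $r(k)\le r_2$. Lemma~\ref{lem:key}(a) then gives $\mu_i(k+1)\preceq\mu_i^{r_2}$. The upper bound follows by induction, and the lower bound is symmetric.
\end{proof}

Thus, starting from a steady state with set-point in $I$, any reference with values in $y^*(I)$ is tracked without the set-point leaving $I$. No restriction on its rate of change is needed.

\section{Stability Analysis}\label{sec:stab}

\subsection{Internal dynamics}

We measure the distance between two states of the population by
\[
D(\mu,\mu')=\sum_i\frac{p_i}{\Delta_i}W(\mu_i,\mu_i').
\]

\begin{theorem}\label{th:mp}
Assume \eqref{H}. Any two trajectories $(\mu,r,y)$ and $(\mu',r',y')$ of \eqref{mf} satisfy
\begin{equation}\label{iss}
D(\mu(k),\mu'(k))\le\bar A^{\,k}D(\mu(0),\mu'(0))+\sum_{l=0}^{k-1}\bar A^{\,k-l}\,|y(l)-y'(l)| .
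\end{equation}
If $y$ and $y'$ take values in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$, then also
\[
|r(k)-r'(k)|\le C\big(D(\mu(k),\mu'(k))+|y(k)-y'(k)|\big),
\]
where $C$ depends only on $\varepsilon$, the parameters and the initial first moments.

Conversely, if a load violates \eqref{H}, then \eqref{iss} fails for a suitably weighted population consisting of two copies of that load.
\end{theorem}

\begin{proof}
Fix $k$, and let $\mu^+$ and $\mu'^+$ be the next states. Use Lemma~\ref{lem:key}(b) to pass from $(\mu,r)$ to $(\mu',r)$, and Lemma~\ref{lem:key}(c) to pass from $(\mu',r)$ to $(\mu',r')$. In the second step all the ON probabilities move in the same direction, so their absolute changes add up to the absolute change of $Y$. Therefore
\begin{align*}
\bar A^{-1}D(\mu^+,\mu'^+)&\le D(\mu,\mu')-|Y(\mu,r)-Y(\mu',r)|+|Y(\mu',r)-Y(\mu',r')|\\
&\le D(\mu,\mu')+|y-y'|.
\end{align*}
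Iteration gives \eqref{iss}.

If $y,y'\in[\varepsilon,1-\varepsilon]$, then \eqref{slope}, \eqref{mom} and Markov's inequality confine $r(k)$ and $r'(k)$ to a bounded interval. On this interval the densities $G_i*\mu_i'(k)$ at the thresholds are bounded below, uniformly in $k$. Lemma~\ref{lem:key}(b) also gives $|Y(\mu,r)-Y(\mu',r)|\le D(\mu,\mu')$. Hence
\[
C^{-1}|r-r'|\le|Y(\mu',r)-Y(\mu',r')|\le D(\mu,\mu')+|y-y'| .
\]

For the converse we have $2G(\Delta/2)<G(0)$. Choose $p_1>0$ so small that $2G(\Delta/2)<(1-p_1)G(0)$. Take $\mu=(\delta_0,\delta_0)$ with threshold $0$, and $\mu'=(\delta_\eta,\delta_0)$ with the threshold $\eta'$ that gives the same power. Then $\eta'/\eta\to p_1$ as $\eta\downarrow0$. By \eqref{tail}, the two tails of $V$ for load 1 differ at $x=-\Delta/2$ by
\[
\eta\big(2G(\Delta/2)-(1-p_1)G(0)\big)+o(\eta)<0 .
\]
Since the powers agree, the sum over the loads of $p_i/\Delta$ times the signed integral of the difference of the tails of $V$ equals $p_1\eta/\Delta=D(\mu,\mu')$. One of these continuous differences is negative somewhere. Hence $D(\mu^+,\mu'^+)>A\,D(\mu,\mu')$.
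\end{proof}

In particular, two solutions that track the same reference approach each other at the rate $\bar A$. For a constant reference they converge to the steady state of Proposition~\ref{prop:ss}. The rate cannot be improved in general: for $N=1$ the difference of the means is multiplied by exactly $A$ at each step.

\subsection{The finite population under integral control}

We now consider the stochastic closed loop \eqref{chain}, \eqref{int}, with the clocks and delays of Section~\ref{sec:design}. Let $Z_{i,0}=z_i$ be given, and put
\[
\bar z=\sum_ip_i|z_i|,\qquad |p|=\Big(\sum_ip_i^2\Big)^{1/2}.
\]
For loads of comparable rating, $|p|$ is of order $N^{-1/2}$.

\begin{theorem}\label{th:main}
Let the parameters $(A_i,\Delta_i,\sigma_i,c_i,\kappa_i(0),M_i)$ lie in a compact set $\mathcal P\subset(0,1)\times(0,\infty)^2\times\R^2\times\mathbb N$. Assume \eqref{H} and \eqref{gain}. There are $C>0$ and $\lambda\in(0,1)$, depending only on $\mathcal P,I,d,g,g_a$, with the following property.

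Let $y_d$ be any reference with values in $y^*(I)$, and define $r^*(k)$ by $y^*(r^*(k))=y_d(k)$. Then, for all initial data and all $K\ge0$,
\begin{equation}\label{main}
\|y_N(K)-y_d(K)\|_2+\|r(K)-r^*(K)\|_2\le\mathcal E(K),
\end{equation}
where
\[
\mathcal E(K)=C\Big((1+\bar z)\lambda^K+|p|+\sum_{k=0}^{K-1}\lambda^{K-k}|y_d(k+1)-y_d(k)|\Big).
\]
Moreover, if $t_{i,m}$ is the last sampling instant of load $i$ up to time $K$, then
\begin{equation}\label{main2}
W\big(\mathrm{law}\,Z_{i,m},\ \mu_i^{r^*(K)}\big)\le\mathcal E(K)+C|z_i|\lambda^K .
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:main}. \end{proof}

\begin{remark}
The constants do not depend on $N$, and no two loads need have the same parameters. We have not optimized $C$ and $\lambda$; they involve a worst-case lower bound on a Gaussian density and may be conservative. The order $|p|$ is optimal. Indeed, with a common clock, the conditional variance of $y_N(K)$ given the past is $\sum_ip_i^2q_i(1-q_i)$, where $q_i$ is the conditional ON probability. By \eqref{mom}, its mean is bounded below by a multiple of $|p|^2$ for large $K$, for any set-point in $I$ computed from the past.
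\end{remark}

\section{Optimality and the Noise Condition}\label{sec:perf}

\subsection{Comparison with central scheduling}

A \emph{scheduler} chooses all the inputs $u_i'(k)\in\{0,1\}$. It may use all present and past temperatures and independent randomization.

\begin{theorem}\label{th:opt}
Consider $N$ identical loads that satisfy \eqref{H}, share a clock, and are driven without delay by a deterministic set-point sequence. Let $X_i(k)$ be their temperatures. Let $X_i'(k)$ be the temperatures under any scheduler with the same initial laws and the same mean power at every time. Then, for every convex $\varphi$ and every $k$,
\[
\sum_i\E\varphi(X_i(k))\le\sum_i\E\varphi(X_i'(k)).
\]
\end{theorem}

\begin{proof}
Consider a uniformly chosen load in each system. It is ON with the same probability $y(k)$ in both. We show by induction that $\E\varphi(Z)\le\E\varphi(Z')$ for all convex Lipschitz $\varphi$. This holds with equality at time $0$.

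Let $\kappa$ be the current threshold. Put $\tilde\varphi(x)=\varphi(Ax+c)$, $\varpi=\tilde\varphi(\kappa)-\tilde\varphi(\kappa-\Delta)$, and
\[
\psi(x)=\min_{u\in\{0,1\}}\big(\tilde\varphi(x-\Delta u)+\varpi u\big).
\]
By convexity, $u=\one_{\{x>\kappa\}}$ attains the minimum. Thus $(G*\psi)'(z)=A\int\varphi'\dd\Psi(\delta_z,\kappa)$. This is nondecreasing in $z$ by Lemma~\ref{lem:key}(a), so $G*\psi$ is convex and Lipschitz. Hence
\[
\E\varphi(Z^+)+\varpi y=\E(G*\psi)(Z)\le\E(G*\psi)(Z')=\E\psi(X')\le\E\varphi(Z'^+)+\varpi y ,
\]
which completes the induction. Applying the result to $G*\varphi$ gives the inequality for the temperatures. General convex $\varphi$ follow by monotone convergence.
\end{proof}

\subsection{Synchronization under weak noise}

Theorem~\ref{th:mp} shows that \eqref{H} is sharp for the estimate \eqref{iss}. We now show that stability itself can fail when the noise is much weaker.

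Take identical loads with a common clock, $d=0$, $M=1$ and $R_{\rm mpc}=0$. Choose the origin of temperatures so that $c=A\Delta/2$. Then $\kappa(r)=r/A$ near $r=0$, and by symmetry $r=0$ gives the steady-state power $1/2$. Let $0$ be an interior point of $I$.

\begin{theorem}\label{th:sync}
In this setting, fix $A\in(0,1)$, $\Delta>0$, $g_0>0$ and $\vartheta\in(0,1)$. Let $g=g_0\sigma$ and $y_d\equiv1/2$. For all sufficiently small $\sigma>0$, the model \eqref{mf} under the controller \eqref{int}, with $y$ in place of $y_N$, has a $2$-periodic solution such that
\[
(-1)^k\big(y(k)-\tfrac12\big)\ge\frac{\vartheta}{2}\qquad\text{for all }k .
\]
If $g_0<A\sqrt{2\pi}$ and $g_a$ is small, the gains satisfy \eqref{gain}. Consequently, Theorem~\ref{th:main} is false without \eqref{H}.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sync}. \end{proof}

\subsection{The condition for a benchmark load}

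In physical parameters, \eqref{H} reads
\[
\frac{1-A_i}{A_i^2(1+A_i)}\le8\ln2\,\frac{\beta_iC_i}{R_iP_i^2}.
\]
It holds for all sufficiently small $T_i$. For $T_i\ll R_iC_i$ it is approximately $T_i\le16\ln2\,\beta_i(C_i/P_i)^2$.

The nominal load in \cite{ZLZL} has $R_i=2\,^\circ$C/kW, $C_i=10$\,kWh/$^\circ$C and $P_i=14$\,kW. For $\beta_i=0.1\,^\circ\mathrm C^2$/h, a sampling period of 30 minutes is admissible. For $\beta_i=0.01\,^\circ\mathrm C^2$/h, a period of 3 minutes is admissible.

If the physical noise is too weak, a load can supply the difference in software. It feeds its controller with $X_m+\zeta_m$, where $\zeta_{m+1}=A\zeta_m+\sigma_0\xi'_{m+1}$ is generated locally with independent standard normal $\xi'_m$. This sum obeys \eqref{chain} with noise variance $\sigma^2+\sigma_0^2$, so Theorems~\ref{th:track}--\ref{th:main} apply to it once \eqref{H} holds for that variance. The true temperature differs from it by $\zeta_m$. For the nominal load with no physical noise and a period of one minute, a stationary standard deviation of $0.25\,^\circ$C for $\zeta_m$ suffices.

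\section{Conclusion}\label{sec:concl}

For first-order TCLs operated by on/off MPC, a single inequality between the cooling step and the noise makes the temperature distribution of each load evolve monotonically. With a common clock, the heterogeneous population is then globally minimum phase with respect to its true power. With asynchronous clocks and bounded delays, it is globally stabilized by an integrator that sees only the total power.

The only protection against short cycling in this model is the sampling period. The results do not cover deadband hysteresis, switching penalties, hard state constraints along the prediction horizon, or second-order thermal models. The exact stability boundary between \eqref{H} and the regime of Theorem~\ref{th:sync} also remains open.

\appendix
\section{Proof of Theorem~\ref{th:mpc}}\label{app:mpc}

We first ignore the override. Put $U_k=u_1+\dots+u_k$ and $U_0=0$. The feasible set $\{U:\ U_k-U_{k-1}\in\{0,1\}\}$ is closed under componentwise minimum $\wedge$ and maximum $\vee$. We have
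\[
x_k=A^kx+(1-A^k)x_e-A\Delta\sum_{j\le k}A^{k-j}u_j .
\]
Define
\[
h_j=\sum_{k=j}^MA^{2k-j},\qquad h_{M+1}=0,\qquad \gamma_j=h_j-h_{j+1}=\frac{A^j+A^{2M+1-j}}{1+A}>0 .
\]
The quadratic part of the cost $J$ in \eqref{mpc} is $Q_{\rm mpc}A^2\Delta^2$ times the form whose symmetric matrix has the entries $A^{-j}h_l$ for $j\le l$. After summation by parts, the coefficient of $U_jU_l$ in this form, for $j<l$, is $2(A^{-j}-A^{-j-1})\gamma_l<0$. Hence $J$ is submodular:
\[
J(U\wedge U')+J(U\vee U')\le J(U)+J(U').
\]
The terms of $J$ that couple $U$ with $(x,r)$ are
\[
-2Q_{\rm mpc}A\Delta\sum_{k=1}^M\gamma_k(x-\ell_kr)U_k,\qquad \ell_k=\frac{A^{M-k}}{\gamma_k}=\frac{1+A}{A^{2k-M}+A^{M+1}}\in[A^M,A^{-M}] .
\]

Suppose that $x'-x>\ell_k(r'-r)$ for all $k$. Up to a constant, the cost for $(x',r')$ is $J-L$, where $L$ is linear in $U$ with strictly positive coefficients. Let $U$ minimize $J$ and let $U'$ minimize $J-L$. Then
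\[
0\le J(U\wedge U')-J(U)+(J-L)(U\vee U')-(J-L)(U')\le-L(U\vee U'-U').
\]
So $U\le U'$, and in particular $u_1\le u_1'$.

With $r=r'$, this shows that there is a threshold $\kappa(r)$. It is finite, because the minimizer is $U_k=k$ for large $x$ and $U=0$ for very negative $x$. Now let $r<r'$. Comparing $(x,r)$ with $(x',r')$ for $x'>x+A^{-M}(r'-r)$ gives the upper bound in \eqref{slope}. Comparing $(x,r')$ with $(x',r)$ for $x'>x-A^M(r'-r)$ gives the lower bound.

The override replaces $\kappa(r)$ by the median of $r-\underline{\Delta x}$, $\kappa(r)$ and $r+\overline{\Delta x}$. This preserves \eqref{slope}. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Fix $K$, and write $r^*=r^*(K)$ and $y^*=y_d(K)$. Constants depend only on $\mathcal P,I,d,g,g_a$. In this proof $\bar A<1$ denotes the largest value of $A$ in $\mathcal P$, and $\gamma=\bar A^{1/(d+1)}$.

Put $e(k)=s(k)-r^*$. Since $r^*\in I$, there is $\chi(k)\in[0,1]$ with
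\[
r(k)-r^*=\chi(k)e(k),\qquad s(k)-r(k)=(1-\chi(k))e(k).
\]
By \eqref{int}, $\operatorname{dist}(s(k+1),I)\le(1-g_a)\operatorname{dist}(s(k),I)+g$. Hence $|e(k)|\le C$ for all $k$.

Let $\mathcal F_k$ be generated by the $\xi_{i,m}$ with $t_{i,m}\le k$. The state $Z_{i,m}$ and the threshold $\kappa_{i,m}$ used at time $t_{i,m}$ are $\mathcal F_{t_{i,m}-1}$-measurable. Let $m_i(k)$ be the index of the last sampling instant of load $i$ up to time $k$. Since $n_i\le d+1$, we have $A_i^{m_i(k)}\le C\gamma^k$.

\medskip\noindent\textbf{Step 1: Direct response, payback and noise.}
Consider one load. Let $\kappa^*=\kappa(r^*)$, and let $q^*$ be the stationary ON probability for this threshold. Let $f_l(z)$ be the probability that the load is ON at its $l$th decision, $l\ge0$, when it starts from $z$ and always uses $\kappa^*$. Iterating Lemma~\ref{lem:key}(b) and using \eqref{mom} gives
\begin{equation}\label{fl}
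\sum_{l\ge0}A^{-l}|f_l(z)-f_l(z')|\le\frac{|z-z'|}{\Delta},\qquad |f_l(z)-q^*|\le CA^l(1+|z|).
\end{equation}
Put $V_{m,j}=f_{m-j}(Z_j)$ for $j\le m$, and $V_{m,m+1}=u_m$. Then
\[
u_m-q^*=\big(f_m(Z_0)-q^*\big)+\sum_{j=0}^m(V_{m,j+1}-V_{m,j}).
\]
The $j$th increment is $\mathcal F_{t_j}$-measurable. Its conditional mean given $\mathcal F_{t_j-1}$ would vanish if $\kappa_j=\kappa^*$. In general this mean equals
\begin{align*}
b_m&=-\int_{\kappa^*}^{\kappa_m}G(x-Z_m)\dd x&&\text{for } j=m,\\
a_{m,j}&=\int_{\kappa^*}^{\kappa_j}G(x-Z_j)\big[f_{m-j-1}(Ax+c)-f_{m-j-1}(Ax+c-A\Delta)\big]\dd x&&\text{for } j<m .
\end{align*}
By \eqref{fl}, we obtain the pathwise payback inequality
\begin{equation}\label{payback}
\sum_{m>j}A^{-(m-j)}|a_{m,j}|\le|b_j| .
\end{equation}
The function $f_l$ is $A^l/\Delta$-Lipschitz, and $Z_{j+1}$ has conditional standard deviation at most $\sigma+\Delta$. So the $j$th increment has conditional variance at most $CA^{2(m-j)}$.

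Now take $m=m_i(k)$ and sum over the loads with the weights $p_i$. This gives
\begin{equation}\label{dec}
y_N(k)-y^*=b(k)+a(k)+\nu(k).
\end{equation}
Here $b(k)=\sum_ip_ib_{i,m_i(k)}$, the term $a(k)$ collects the $a_{m,j}$, and $\nu(k)$ collects the centered increments and the initial terms. Centered increments at different times are orthogonal. Those of different loads at the same time are conditionally independent. Therefore
\begin{equation}\label{nu}
\|\nu(k)\|_2\le C\big(|p|+(1+\bar z)\gamma^k\big).
\end{equation}

By \eqref{slope}, $b_{i,m}=-\rho_{i,m}\big(r(t_{i,m}-d_i)-r^*\big)$ with $0<\rho_{i,m}\le A_i^{-M_i}G_i(0)$. If the last factor vanishes, take $\rho_{i,m}=G_i(\kappa_i^*-Z_{i,m})$. Grouping the loads by the age $j$ of their set-point gives $\rho_j(k)\ge0$ with $\sum_{j=0}^d\rho_j(k)\le\Lambda$ and
\begin{align*}
b(k)&=-\sum_{j=0}^d\rho_j(k)\chi(k-j)e(k-j),\\
\bar b(k):=\sum_ip_i|b_{i,m_i(k)}|&=\sum_{j=0}^d\rho_j(k)\chi(k-j)|e(k-j)| .
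\end{align*}

\medskip\noindent\textbf{Step 2: A lower bound on the direct response.}
By \eqref{chain}, $|Z_{i,m}|\le A_i^m|z_i|+C+|\eta_{i,m}|$. Here $\eta_{i,m}$ is a centered Gaussian variable with bounded variance that depends only on the noise of load $i$. Hence there is a constant $L$ such that
\[
\sum_ip_i|Z_{i,m_i(k)}|\le L-1+C\gamma^k\bar z+\sum_ip_i\big(|\eta_{i,m_i(k)}|-\E|\eta_{i,m_i(k)}|\big).
\]
Let $\iota(k)$ be the indicator of the event that the left-hand side exceeds $L$. On this event, the sum of the last two terms exceeds $1$. By independence,
\begin{equation}\label{bad}
\|\iota(k)\|_2\le C(\gamma^k\bar z+|p|).
\end{equation}
If $\iota(k)=0$, then loads of total weight at least $1/2$ have $|Z_{i,m_i(k)}|\le2L$. The thresholds are bounded, so \eqref{slope} gives
\begin{equation}\label{rho}
\sum_j\rho_j(k)\ge\rho_*>0\qquad\text{whenever }\iota(k)=0,
\end{equation}
with a constant $\rho_*$.

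\medskip\noindent\textbf{Step 3: The delayed integrator.}
By \eqref{int} and \eqref{dec}, for $k\ge0$,
\[
e(k+1)=e(k)-\sum_{j=0}^dh_j(k)e(k-j)+F(k),\qquad F=g\,(a+\nu+y^*-y_d),
\]
where
\[
h_j(k)=g\rho_j(k)\chi(k-j)+g_a(1-\chi(k))\one_{\{j=0\}}\ge0 .
\]
Let $\theta=d/(d+1)$. Condition \eqref{gain} gives $\sum_jh_j(k)\le\theta^d(1-\theta)$. Define
\[
\phi(k)=e(k)-\theta e(k-1),\qquad \hat e(k)=\sum_{l\ge0}\theta^l|\phi(k-l)|,\qquad H(k)=\sum_{j=0}^dh_j(k)\hat e(k-j).
\]
Since $e(k)=\sum_{l\ge0}\theta^l\phi(k-l)$, we have $|e|\le\hat e\le C$ and $g\bar b\le H$. Furthermore,
\[
\phi(k+1)=\sum_{l\ge0}\Big[(1-\theta)\theta^l-\sum_{j\le\min(l,d)}h_j(k)\theta^{l-j}\Big]\phi(k-l)+F(k).
\]
Every bracket is nonnegative, so $|\phi(k+1)|\le(1-\theta)\hat e(k)-H(k)+|F(k)|$. Since $\hat e(k+1)=\theta\hat e(k)+|\phi(k+1)|$, it follows that
\begin{equation}\label{lyap}
\hat e(k+1)+H(k)\le\hat e(k)+|F(k)| .
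\end{equation}

Let $k\ge d$ and $\iota(k)=0$. Write $1=\chi(k-j)+(1-\chi(k-j))$ and use \eqref{rho}:
\[
\rho_*\min_{0\le j\le d}\hat e(k-j)\le\sum_j\rho_j(k)\hat e(k-j)\le\frac{H(k)}g+\frac\Lambda{g_a}\sum_{j=0}^dH(k-j).
\]
By \eqref{lyap}, $\hat e(k)$ exceeds this minimum by at most $\sum_{j=1}^d|F(k-j)|$. When $\iota(k)=1$ we use $\hat e\le C$ instead. Thus, for all $k\ge d$,
\begin{equation}\label{obs}
\hat e(k)\le C\sum_{j=0}^d\big(H(k-j)+|F(k-j)|\big)+C\iota(k).
\end{equation}

\medskip\noindent\textbf{Step 4: Closing the loop.}
Let $1<\omega\le2$ with $\gamma\omega<1$, and write $[x]=\sum_{k=0}^K\omega^k|x(k)|$. Until $\omega$ is fixed, the constants do not depend on it. Multiplying \eqref{lyap} and \eqref{obs} by $\omega^k$ and summing gives
\begin{equation}\label{sums}
[H]\le C+(\omega-1)[\hat e]+[F],\qquad [\hat e]\le C\big(1+[H]+[F]+[\iota]\big).
\end{equation}

For a given load, $b_j$ enters $\bar b$ at the $n_i$ times starting from $t_j$, and $a_{m,j}$ enters $a$ at the $n_i$ times starting from $t_m$. If $j<m$ and $t_m\le K$, the first block of times ends before $K$. Also, for $j<m$,
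\[
\omega^{t_m-t_j}=(A_i\omega^{n_i})^{m-j}A_i^{-(m-j)}\le(\gamma\omega)^{d+1}A_i^{-(m-j)} .
\]
Hence \eqref{payback} gives
\[
[a]\le(\gamma\omega)^{d+1}[\bar b]+C,
\]
where the constant accounts for the negative times in the block of $b_0$. Put
\[
\Theta=1+[\nu]+[y_d-y^*]+[\iota].
\]
Since $g\bar b\le H$, we get $[F]\le(\gamma\omega)^{d+1}[H]+C\Theta$. Inserting this into \eqref{sums} yields
\[
[H]\le\big((\gamma\omega)^{d+1}+C(\omega-1)\big)[H]+C\Theta .
\]
As $\omega\downarrow1$, the coefficient of $[H]$ tends to $\bar A<1$. Fix $\omega$ so that this coefficient is less than $1$, and let $\lambda=1/\omega>\gamma$. Then, pathwise,
\[
[\hat e]+[\bar b]+[a]\le C\Theta .
\]
Keeping only the terms with $k=K$ and using \eqref{dec}, we obtain
\[
|y_N(K)-y^*|+|r(K)-r^*|\le C\lambda^K\Theta .
\]
Finally, use \eqref{nu}, \eqref{bad} and
\[
\sum_{k=0}^K\lambda^{K-k}|y_d(k)-y_d(K)|\le\frac1{1-\lambda}\sum_{k=0}^{K-1}\lambda^{K-k}|y_d(k+1)-y_d(k)| .
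\]
They show that $\lambda^K\|\Theta\|_2$ is bounded by an expression of the form $\mathcal E(K)$. This proves \eqref{main}.

\medskip\noindent\textbf{Step 5: The temperature laws.}
Let $\varphi$ be $1$-Lipschitz. Let $\varphi_l(z)$ be the mean of $\varphi(Z_l)$ for a load that starts from $z$ and always uses $\kappa^*$. By Lemma~\ref{lem:key}(b), $\varphi_l$ is $A^l$-Lipschitz. Telescoping $\varphi_{m-j}(Z_j)$ as in Step 1 and taking expectations gives
\[
\Big|\E\varphi(Z_{i,m})-\int\varphi\dd\mu_i^{r^*}\Big|\le CA_i^m(1+|z_i|)+\Delta_i\sum_{j<m}A_i^{m-j}\,\E|b_{i,j}| .
\]
For $m=m_i(K)$ we have $A_i^{m-j}\le C\lambda^{K-t_{i,j}}$. Also $|b_{i,j}|\le C|e(t_{i,j}-d_i)|$. The right-hand side is therefore at most $C\lambda^K(1+|z_i|+\E[\hat e])$, where $[\hat e]\le C\Theta$ is the weighted sum from Step 4. This proves \eqref{main2}. \qed

\section{Proof of Theorem~\ref{th:sync}}\label{app:sync}

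\textbf{Step 1: Reduction to a time-homogeneous chain.}
Apply the set-point $r(k)=-A(-1)^k\varepsilon$, with $\varepsilon>0$ small. Put
\[
Y_k=(-1)^kX_k+\varepsilon,\qquad S_k=\operatorname{sgn}Y_k,\qquad a=\frac{A\Delta}{2(1+A)} .
\]
Then $u_k=\frac12+\frac12(-1)^kS_k$, and \eqref{chain} becomes
\begin{equation}\label{Ychain}
Y_{k+1}-\varepsilon=-A(Y_k-\varepsilon)+(1+A)aS_k+\sigma\xi'_{k+1},
\end{equation}
with independent standard normal $\xi'_k$. This chain has an everywhere positive transition density and a linear restoring drift, so it has a unique stationary law. For bounded $\varepsilon$ these laws are tight and have densities at most $G(0)$. Their weak limits are therefore stationary, and the stationary mean $\pi(\varepsilon)=\E S_0$ is continuous in $\varepsilon$.

The stationary chain gives a $2$-periodic trajectory of \eqref{mf} with $y(k)=\frac12+\frac12(-1)^k\pi(\varepsilon)$. It satisfies \eqref{int} exactly when $\pi(\varepsilon)=4A\varepsilon/g$. We prove below that
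\begin{equation}\label{bias}
\pi(c_0\sigma)\to1\quad\text{as }\sigma\to0,\qquad\text{for every fixed }c_0>0 .
\end{equation}
For small $\sigma$, the function $\pi(\varepsilon)-4A\varepsilon/g$ is then positive at $\varepsilon=\vartheta g/(4A)$ and nonpositive at $\varepsilon=g/(4A)$. It has a zero between these points, and $\pi(\varepsilon)\ge\vartheta$ there. This is the required solution.

\medskip\noindent\textbf{Step 2: Proof of \eqref{bias}.}
Let $\varepsilon=c_0\sigma$, and consider the stationary chain on $\mathbb Z$. By \eqref{Ychain},
\[
\big||Y_{k+1}|-a\big|\le A\big||Y_k|-a\big|+(1+A)\varepsilon+\sigma|\xi'_{k+1}| .
\]
So $|Y_0|\to a$ in probability. It suffices to show that $\Prob(\Omega)\to0$, where $\Omega=\{|Y_0+a|\le(1-A)a/4\}$.

Put $\varsigma^2=\sigma^2/(1-A^2)$ and $n=\lceil\sigma^{-1/2}\rceil$, so that $A^n=o(\sigma^2)$. By stationarity, the beginning and the end of a long positive run are equally likely:
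\[
\mathfrak p:=\Prob(S_0=-1,\ S_1=\dots=S_n=1)=\Prob(S_1=\dots=S_n=1,\ S_{n+1}=-1).
\]
On the second event, \eqref{Ychain} gives $Y_{n+1}=a+\varepsilon+O(A^n)+\eta$. Here $\eta=\sigma\sum_{j\ge0}(-A)^j\xi'_{n+1-j}$ is centered normal with variance $\varsigma^2$. The event thus forces $\eta<-a-\varepsilon/2$, and so
\begin{equation}\label{up}
\mathfrak p\le\exp\Big(-\frac{a^2+a\varepsilon}{2\varsigma^2}\Big).
\end{equation}

For a lower bound, let $\eta_j=\sigma\sum_{l=1}^j(-A)^{j-l}\xi'_l$. These variables are independent of $Y_0$. Since $\varepsilon/\varsigma$ is constant and $A^{2n}/\varsigma^2\to0$,
\[
\Prob(a-\varepsilon/2\le\eta_n\le a)\ge c'\exp\big(-a^2/(2\varsigma^2)\big),
\]
with $c'>0$ independent of $\sigma$. Given such a value of $\eta_n$, each $\eta_j$ with $j<n$ is normal, with variance at most $\varsigma^2$ and mean at most $Aa$ in absolute value. By a union bound, $\eta_j\le(1+A)a/2$ for all $j<n$ with conditional probability tending to $1$.

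As long as the preceding signs are negative,
\[
Y_j=-a+\varepsilon+(-A)^j(Y_0+a-\varepsilon)+\eta_j .
\]
On $\Omega$ and the two events just described, we therefore have $S_0=\dots=S_{n-1}=-1$ and $0<Y_n<2\varepsilon$. From then on, as long as the preceding signs are positive,
\[
Y_{n+j}\ge(1-A)a+\sigma\sum_{l=1}^j(-A)^{j-l}\xi'_{n+l},\qquad j\ge1.
\]
Another union bound shows that $S_n=\dots=S_{2n-1}=1$ with conditional probability tending to $1$. Hence, for small $\sigma$,
\[
\mathfrak p\ge\tfrac12c'\exp\big(-a^2/(2\varsigma^2)\big)\,\Prob(\Omega).
\]
Together with \eqref{up}, this gives $\Prob(\Omega)\le(2/c')\exp(-a\varepsilon/(2\varsigma^2))\to0$, which proves \eqref{bias}.

\medskip\noindent\textbf{Step 3: Finite populations.}
Here $\Lambda=1/(A\sigma\sqrt{2\pi})$, so \eqref{gain} holds if $g_0<A\sqrt{2\pi}$ and $g_a$ is small. Fix $\sigma$. Take $p_i=1/N$, draw the $z_i$ independently from the periodic law at time $0$, and start the controller on the periodic solution.

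Couple each load with a copy that has the same noise and is driven by the periodic set-point. Suppose that the actual set-points up to time $k$ converge in probability to the periodic ones as $N\to\infty$. The temperatures of the copies have densities, so the fraction of loads whose decisions up to time $k$ differ from those of their copies tends to zero. By the law of large numbers, $y_N(k)\to y(k)$ in probability, and hence the next set-point converges too.

By induction, $\E|y_N(K)-\frac12|\to|y(K)-\frac12|\ge\vartheta/2$ for every $K$. Since $\E\bar z$ is bounded and $|p|\to0$, this contradicts \eqref{main} for large $K$. \qed

\begin{thebibliography}{99}\small

\bibitem{BM} A. Bu\v{s}i\'c and S. Meyn. Passive dynamics in mean field control. arXiv:1402.4618, 2014.

\bibitem{Callaway} D. S. Callaway. Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy. \emph{Energy Convers. Manage.}, 50:1389--1400, 2009.

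\bibitem{CT} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proc. Amer. Math. Soc.}, 78:385--390, 1980.

\bibitem{FMSSW} A. R. Fioravanti, J. Mare\v{c}ek, R. N. Shorten, M. Souza and F. R. Wirth. On the ergodic control of ensembles. \emph{Automatica}, 108:108483, 2019.

\bibitem{GMK} A. Ghaffari, S. Moura and M. Krsti\'c. PDE-based modeling, control, and stability analysis of heterogeneous thermostatically controlled load populations. \emph{J. Dyn. Syst. Meas. Control}, 137, 2015.

\bibitem{GL} I. Gy\H{o}ri and G. Ladas. \emph{Oscillation Theory of Delay Differential Equations with Applications}. Clarendon Press, 1991.

\bibitem{Hajek} B. Hajek. Extremal splittings of point processes. \emph{Math. Oper. Res.}, 10:543--556, 1985.

\bibitem{Hao} H. Hao, B. M. Sanandaji, K. Poolla and T. L. Vincent. Aggregate flexibility of thermostatically controlled loads. \emph{IEEE Trans. Power Syst.}, 30:189--198, 2015.

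\bibitem{Kundu} S. Kundu, N. Sinitsyn, S. Backhaus and I. Hiskens. Modeling and control of thermostatically controlled loads. arXiv:1101.2157, 2011.

\bibitem{LMS} D. Liberzon, A. S. Morse and E. D. Sontag. Output-input stability and minimum-phase nonlinear systems. \emph{IEEE Trans. Automat. Control}, 47:422--436, 2002.

\bibitem{MC} R. Malham\'e and C.-Y. Chong. Electric load model synthesis by diffusion approximation of a high-order hybrid-state stochastic system. \emph{IEEE Trans. Automat. Control}, 30:854--860, 1985.

\bibitem{MS} A. M\"uller and D. Stoyan. \emph{Comparison Methods for Stochastic Models and Risks}. Wiley, 2002.

\bibitem{SP} J. W. Simpson-Porco. Analysis and synthesis of low-gain integral controllers for nonlinear systems. \emph{IEEE Trans. Automat. Control}, 66:4148--4159, 2021.

\bibitem{ST} H. L. Smith and H. R. Thieme. Monotone semiflows in scalar non-quasi-monotone functional differential equations. \emph{J. Math. Anal. Appl.}, 150:289--306, 1990.

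\bibitem{Topkis} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26:305--321, 1978.

\bibitem{WW} R. R. Weber and G. Weiss. On an index policy for restless bandits. \emph{J. Appl. Probab.}, 27:637--648, 1990.

\bibitem{ZZZ} Z. Zhang, J. Zheng and G. Zhu. Power tracking control of heterogeneous populations of TCLs with partially measured states. arXiv:2310.07906, 2023.

\bibitem{ZLZL} J. Zheng, G. Laparra, G. Zhu and M. Li. Aggregate power control of heterogeneous TCL populations governed by Fokker--Planck equations. arXiv:1908.00302, 2019.

\bibitem{ZZL} J. Zheng, G. Zhu and M. Li. A PDE-based power tracking control of heterogeneous TCL populations. arXiv:2010.10819, 2020.

\end{thebibliography}

\end{document}
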